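# A Short Convergence Proof for Double Momentum SGD in Cross-silo Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Double momentum SGD (DOMO) is a federated learning method of Xu and Huang that uses momentum on both the server and the clients. Their non-convex convergence theorem is stated for local momentum buffers that are either averaged or reset after each round. We give a short proof that uses no auxiliary iterates. Under the hypotheses of the theorem the server momentum cancels exactly, and one potential inequality handles the local momentum. For averaged buffers, this proves the theorem with a smaller bound and a weaker step-size condition. For reset buffers, we show that the published inequality is false in general. The same potential gives a corrected inequality, which retains the published rate and implies the published bound whenever the rounds are long enough.

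## 1 Introduction

In federated learning (FL), several clients train one model and save communication by taking many local steps between synchronizations. Momentum can be added to the local steps, to the server step, or to both. DOMO (Xu and Huang 2022) uses both, and also moves each client along the server momentum before its local training begins.

The published analysis of DOMO builds three auxiliary sequences and proves descent along the last one. It then needs an *inconsistency bound* on the distance from that sequence to the average model. This bound is obtained by expanding the buffers over the whole gradient history and rearranging nested geometric sums.

We work at the average model itself, so neither the auxiliary sequences nor the inconsistency bound is needed. Our contributions are the following.

- We prove the DOMO theorem for averaged buffers at full strength. The proof consists of a one-line cancellation, one completed square and one induction on the client drift (Appendix A).
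- We show that the published bound for reset buffers can fail whenever the number of local steps $P$ is below $\mu_l/(1-\mu_l)$, where $\mu_l$ is the local momentum constant. That part of the statement therefore cannot be proved as printed.
- We prove a corrected reset bound for every $P$ from the same lemmas. It implies the published one when $P\ge 30\mu_l/(1-\mu_l)$ (Appendix B).

## 2 Background and Related Work

The goal is to minimize $f=\frac1K\sum_{k=0}^{K-1}f^{(k)}$ over $\mathbb R^d$, where $f^{(k)}$ is the loss of client $k$ and $f_*=\inf f>-\infty$.

**Basic notations:**

- There are $R$ rounds of $P$ local steps, and $T=RP$. Step $p$ of round $r$ is also indexed by $t=rP+p$.
- The server and local learning rates are $\alpha$ and $\eta$, and the fusion constant is $\beta$.
- The server and local momentum constants are $\mu_s,\mu_l\in[0,1)$. We abbreviate $\mu=\mu_l$.
- The server holds a model $x_r$ and a buffer $m_r$. Client $k$ holds $x^{(k)}_{r,p}$ and $m^{(k)}_{r,p}$, and draws a stochastic gradient $g^{(k)}_{r,p}$ at $x^{(k)}_{r,p}$.
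- A bar denotes the average over clients, and $\|\cdot\|$ is the Euclidean norm.

**Auxiliary Sequences.** The usual treatment of heavy-ball momentum passes to the point $x_t+\frac{\mu}{1-\mu}(x_t-x_{t-1})$ (Ghadimi, Feyzmahdavian, and Johansson 2015). The closest federated result, due to Yu, Jin, and Yang (2019), uses this device for local momentum SGD with averaged buffers. It does not imply the DOMO bound, since its leading noise term is larger by a factor $1/(1-\mu)$. We take from that work the view of the average model as a heavy-ball iterate with an inexact gradient. Lemma 3 is a version of the drift estimate used there and by Xu and Huang.

**Potential Functions.** On a single machine, the potentials of Liu, Gao, and Yin (2020) and Defazio (2020) also evaluate $f$ at the auxiliary point. Wang and Yurtsever (2026) give a simplified single-machine analysis without a potential. The form of our potential, with a cross term between gradient and momentum, is not new. It appears in Gadat, Panloup, and Saadane (2018, Eq. (7)), who trace it to Haraux, and in Gess and Kassing (2023). What we add is a choice of coefficients that tolerates biased gradients and gives the required constants on the whole step-size range of the DOMO theorem.

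**Truncated Momentum.** A gradient followed by a reset after $j$ updates delivers only the fraction $1-\mu^j$ of its full displacement. These weights are familiar from Wang et al. (2020) and Défossez et al. (2022), and they reappear in Appendix B.

## 3 Double Momentum SGD (DOMO)

**Algorithm 1** (Xu and Huang 2022, Option I). Start from $x_0$ with all buffers zero. In round $r=0,\dots,R-1$:

1. *Fusion.* Every client sets $x^{(k)}_{r,0}=x_r-\eta\beta Pm_r$.
2. *Buffer.* If $r\ge1$, it sets $m^{(k)}_{r,0}=\bar m_{r-1,P}$ (**averaging**) or $m^{(k)}_{r,0}=0$ (**resetting**).
3. *Local steps.* For $p=0,\dots,P-1$,
$$m^{(k)}_{r,p+1}=\mu m^{(k)}_{r,p}+g^{(k)}_{r,p},\qquad x^{(k)}_{r,p+1}=x^{(k)}_{r,p}-\eta m^{(k)}_{r,p+1}.$$
4. *Server step.* With $\bar d_r=\frac1P\sum_{p=1}^{P}\bar m_{r,p}$,
$$m_{r+1}=\mu_sm_r+\bar d_r,\qquad x_{r+1}=x_r-\alpha\eta Pm_{r+1}.$$

As in the original analysis, $x^{(k)}_{r,0}$ is the model after fusion, where the first gradient of the round is drawn.

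## 4 Convergence Analysis

We use the assumptions of Xu and Huang, and spell out the independence across clients on which their proof also relies. All proofs are in the appendices.

**Assumption 1** (Smoothness). Each $\nabla f^{(k)}$, and hence $\nabla f$, is $L$-Lipschitz.

**Assumption 2** (Gradient Noise). Given the past, the vectors $g^{(k)}_t$ are independent across clients, with means $\nabla f^{(k)}(x^{(k)}_t)$ and variances at most $\sigma^2$.

**Assumption 3** (Heterogeneity). For all $x$, $\frac1K\sum_k\|\nabla f^{(k)}(x)-\nabla f(x)\|^2\le G^2$.

Set
$$\gamma=\frac{\eta}{1-\mu},\qquad \tau=\gamma L,\qquad \lambda=\frac{\mu\tau}{1-\mu}.$$
The quantity to be bounded, and our bound for it, are
$$\mathcal E=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|^2,\qquad B=\frac{2(f(x_0)-f_*)}{\gamma T}+\frac{\tau\sigma^2}{K}+\frac32\tau^2P\sigma^2+3\tau^2P^2G^2 .$$

**The Published Statement.** In this notation, Theorem 1 of Xu and Huang assumes $\alpha=1-\mu_s$, $\beta=\mu_s$, $\tau P\le\frac16$ and $4\lambda^2\le1-2\eta L$. It asserts, for both averaging and resetting, that
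$$\mathcal E\le B+6\tau^2P^2G^2+\frac{2\lambda^2\sigma^2}{(1-\mu)K}.\tag{1}$$

Throughout, we assume only Assumptions 1–3 and the weaker conditions
$$\alpha=1-\mu_s,\qquad\beta=\mu_s,\qquad\tau P\le\tfrac16,\qquad\lambda\le\tfrac12.\tag{2}$$

**Lemma 1** (Updating Rule). Each round starts at the average of the final local models of the preceding round: $x^{(k)}_{r+1,0}=\bar x_{r,P}$.

Xu and Huang observe that, for these $\alpha$ and $\beta$, DOMO and local momentum SGD share an inconsistency bound. Lemma 1 says that their local iterates are identical. To handle the remaining momentum, define
$$\Psi(x,m)=f(x)-c\langle\nabla f(x),m\rangle+\frac{L\gamma^2}{2}\|m\|^2,\qquad c=\gamma\Big(1-\frac\lambda2\Big).$$

**Lemma 2** (Potential Bound). We have $\Psi\ge f_*$. Fix $x$ and $m$, and put $x^+=x-\eta m$ and $a=\nabla f(x^+)$. If $g$ has mean $h$ and variance at most $\sigma^2/K$, then
$$\mathbb E\,\Psi(x^+,\mu m+g)\le\Psi(x,m)-\frac\gamma2\Big(\kappa\|a\|^2-\frac32\|a-h\|^2-\frac{\tau\sigma^2}{K}\Big),$$
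where $\kappa=(5-2\lambda)/4\ge1$.

In the algorithm, $\bar g_t$ has conditional mean $h_t=\frac1K\sum_k\nabla f^{(k)}(x_t^{(k)})$. The only quantity left to control is therefore the bias
$$e_t=\big(\mathbb E\|\nabla f(\bar x_t)-h_t\|^2\big)^{1/2}.$$

**Lemma 3** (Divergence Bound). With either buffer rule, every round satisfies
$$\frac1P\sum_{p=0}^{P-1}e_{r,p}^2\le\tau^2(P\sigma^2+2P^2G^2).$$

**Theorem 1** (Convergence of DOMO). Let Assumptions 1–3 and (2) hold.

(a) With averaging, $\mathcal E\le B$. In particular, (1) holds.

(b) With resetting,
$$\mathcal E\le\Big(\frac45+6\epsilon\Big)B,\qquad\text{where }\epsilon=\frac{\mu}{(1-\mu)P}.$$
In particular, (1) holds if $P\ge30\mu/(1-\mu)$.

The factor in part (b) cannot be removed.

**Proposition 1** (Cost of Resetting). Fix $\mu_s$, $\mu$ and $P$. Run DOMO with resetting, $\alpha=1-\mu_s$ and $\beta=\mu_s$ on $f(x)=x^2/2$, with $K=L=x_0=1$ and $\sigma=G=0$. The right side of (1) then equals $B$, and
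$$\liminf_{\eta\to0}\ \liminf_{R\to\infty}\ \frac{\mathcal E}{B}\ \ge\ \frac1{(1-\mu)(P+1)}\ \ge\ \frac\epsilon2 .$$
Hence, for every $P<\mu/(1-\mu)$, inequality (1) fails on an instance satisfying all the published hypotheses.

Thus the linear growth in $\epsilon$ and the threshold on $P$ in part (b) are both optimal up to absolute constants. For $1/30<\epsilon\le1$ we obtain (1) within a factor of $7$, and we do not decide whether it holds exactly.

**Comparison with the Published Proof.** That proof uses the identity $\widehat y_{r,p}-\widehat y_{r,p-1}=-\eta\bar m_{r,p}$ for one of its auxiliary sequences. After a reset, the identity fails at $p=0$: the left side is $-\eta\bar m_{r-1,P}$ and the right side is zero. Separately, its main descent estimate replaces a coefficient $\eta L/(1-\mu)$ by $\eta L$. With that coefficient restored, the argument needs $4\lambda^2\le1-2\tau$. Part (a) shows that this stronger condition is unnecessary.

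**Complexity.** Fix $\mu$, and take $\eta=\Theta(\sqrt{K/T})$ and $P=O(R^{1/3}/K)$. The step-size conditions in (2) hold for large $R$, and $\epsilon\le\mu/(1-\mu)$. Theorem 1 gives $\mathcal E=O((KRP)^{-1/2})$ for both buffer rules, which is the linear speedup claimed by Xu and Huang.

## 5 Conclusion

At the parameters of its convergence theorem, DOMO has the local iterates of local momentum SGD. One potential inequality and one drift estimate analyze these iterates directly. They prove the published bound for averaged buffers, and for reset buffers when the rounds are long. For short rounds with resetting, the bound needs an additional factor of order $\mu_l/((1-\mu_l)P)$.

## Appendix A: Proof of Theorem 1(a)

All iterates are square integrable, because the gradients grow at most linearly. We use smoothness in its standard form
$$f(x-\theta m)\le f(x)-\theta\langle\nabla f(x),m\rangle+\frac{L\theta^2}2\|m\|^2.\tag{3}$$

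### A.1 Updating Rule (Lemma 1)

Since $\alpha+\beta=1$ and $\beta=\mu_s$,
$$x^{(k)}_{r+1,0}=x_r-\eta Pm_{r+1}=(x_r-\eta\beta Pm_r)-\eta P\bar d_r=\bar x_{r,P}.\qquad\square$$

### A.2 Potential Bound (Lemma 2)

We have $\lambda=\mu(\lambda+\tau)\le\mu$, so $\eta\le c\le\gamma$. By (3), $\Psi(x,m)\ge f(x-cm)\ge f_*$.

Apply (3) with $\theta=\eta$, and then use $\langle\nabla f(x),m\rangle\le\langle a,m\rangle+L\eta\|m\|^2$. This gives
$$\Psi(x,m)\ge f(x^+)-(c-\eta)\langle a,m\rangle+\frac L2(\gamma^2-2c\eta+\eta^2)\|m\|^2 .$$
By the definition of $\Psi$,
$$\mathbb E\,\Psi(x^+,\mu m+g)\le f(x^+)-c\langle a,\mu m+h\rangle+\frac{L\gamma^2}2\Big(\|\mu m+h\|^2+\frac{\sigma^2}K\Big).$$
From $\eta\lambda=\gamma\mu\tau$ we get
$$\mu c-(c-\eta)=\tfrac12\gamma\mu\tau,\qquad\gamma^2-2c\eta+\eta^2=\gamma^2(\mu^2+\mu\tau).$$
Subtracting the two bounds therefore shows that the expected change of $\Psi$ is at most $\frac\gamma2(Q+\tau\sigma^2/K)$, where
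$$Q=-(2-\lambda)\langle a,h\rangle+\tau\|h\|^2+\mu\big[\langle2h-a,\tau m\rangle-\|\tau m\|^2\big].$$
Completing the square bounds the last term by $\|h-a/2\|^2$. Hence
$$\begin{aligned}Q&\le\tfrac14\|a\|^2-(3-\lambda)\langle a,h\rangle+(1+\tau)\|h\|^2\\&=-\kappa\|a\|^2-\frac{1-\lambda-2\tau}{2}\|h\|^2+\frac{3-\lambda}2\|a-h\|^2 .\end{aligned}$$
The lemma follows because $\lambda\ge0$ and $\lambda+2\tau\le1$. $\square$

### A.3 Divergence Bound (Lemma 3)

Fix a round and omit $r$. All clients start it with the same model $\bar x_0$ and the same buffer $\bar m_0$, so
$$x_p^{(k)}=\bar x_0-\eta(\mu+\dots+\mu^p)\bar m_0-\gamma\sum_{j<p}(1-\mu^{p-j})g_j^{(k)}.\tag{4}$$
Measure families $(u^{(k)})_k$ of random vectors in the norm $(\frac1K\sum_k\mathbb E\|u^{(k)}\|^2)^{1/2}$. Let $\delta_p$ be the norm of $(x^{(k)}_p-\bar x_p)_k$. Subtracting the client average does not increase this norm, and it removes every term common to all clients.

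Up to the common term $\nabla f(\bar x_j)$, the gradient $g_j^{(k)}$ equals
$$\big[g_j^{(k)}-\nabla f^{(k)}(x_j^{(k)})\big]+\big[\nabla f^{(k)}(x_j^{(k)})-\nabla f^{(k)}(\bar x_j)\big]+\big[\nabla f^{(k)}(\bar x_j)-\nabla f(\bar x_j)\big].$$
These brackets have norms at most $\sigma$, $L\delta_j$ and $G$. The first brackets are orthogonal for distinct $j$. By (4) and the triangle inequality,
$$\delta_p\le\gamma(\sigma\sqrt p+pG)+\tau\sum_{j<p}\delta_j .$$
The first term is nondecreasing in $p$ and $\tau P\le\frac16$, so induction gives $\delta_p\le\frac65\gamma(\sigma\sqrt p+pG)$. Now $e_p\le L\delta_p$ and $(u+v)^2\le\frac43u^2+4v^2$ yield
$$e_p^2\le\tau^2(2p\sigma^2+6p^2G^2).$$
Average over $p=0,\dots,P-1$. $\square$

### A.4 Main Proof

Write
$$A_t=\big(\mathbb E\|\nabla f(\bar x_t)\|^2\big)^{1/2},\qquad s_t=\kappa A_t^2-\frac32e_t^2-\frac{\tau\sigma^2}K .$$
With averaging, Lemma 1 shows that
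$$\bar m_{t+1}=\mu\bar m_t+\bar g_t,\qquad\bar x_{t+1}=\bar x_t-\eta\bar m_{t+1}$$
at every step, including across rounds. Given the past, $\bar g_t$ has mean $h_t$ and variance at most $\sigma^2/K$. Apply Lemma 2 conditionally to $(x,m)=(\bar x_{t-1},\bar m_t)$, with $\bar x_{-1}=x_0$, and sum over $t$:
$$\frac\gamma2\sum_{t<T}s_t\le\Psi(x_0,0)-\mathbb E\,\Psi(\bar x_{T-1},\bar m_T)\le f(x_0)-f_* .$$
By Lemma 3, this gives $\kappa\mathcal E\le B$. Since $\kappa\ge1$, part (a) is proved. $\square$

## Appendix B: Extension to Resetting

### B.1 Proof of Theorem 1(b)

**A weighted bound.** Fix a round and omit $r$. The buffer starts at zero, so the summation in A.4 gives
$$\mathbb E\,\Psi(\bar x_p,\bar m_{p+1})\le\mathbb Ef(\bar x_0)-\frac\gamma2\sum_{j\le p}s_j\qquad(0\le p<P).$$
Let $\nu=1-\eta/c\in[0,\mu]$. By (3) and $\eta^2\le(1-\nu)\gamma^2$,
$$f(\bar x_{p+1})\le\nu f(\bar x_p)+(1-\nu)\Psi(\bar x_p,\bar m_{p+1}).$$
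Induction on $p\le P$ now gives
$$\mathbb Ef(\bar x_p)\le\mathbb Ef(\bar x_0)-\frac\gamma2\sum_{j<p}(1-\nu^{p-j})s_j .$$
Take $p=P$ and sum over rounds. The function values telescope by Lemma 1. Put $w_p=1-\mu^{P-p}$. Since $w_p\le1-\nu^{P-p}\le1$, Lemma 3 yields
$$W:=\frac1T\sum_{r,p}w_pA_{r,p}^2\le\frac B\kappa.\tag{5}$$

**Removing the weights.** In a fixed round, let $A_{\max}$ and $A_{\min}$ be the largest and smallest of $A_0,\dots,A_{P-1}$, and let $e^2=\frac1P\sum_pe_p^2$. By (4), each difference $\bar x_p-\bar x_{p'}$ is a combination of $\bar g_0,\dots,\bar g_{P-1}$ with deterministic coefficients in $[-\gamma,\gamma]$. Split each $\bar g_j$ into gradient, bias and noise. Smoothness and the orthogonality of the noise terms give
$$A_{\max}-A_{\min}\le\tau\Big(PA_{\max}+Pe+\sqrt{P\sigma^2/K}\Big)\le\frac16\Big(A_{\max}+e+\sqrt{6\tau\sigma^2/K}\Big).$$
Thus $5A_{\max}\le6A_{\min}+e+\sqrt{6\tau\sigma^2/K}$. By Cauchy–Schwarz, with $18+1+6=25$,
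$$A_{\max}^2\le2A_{\min}^2+e^2+\tau\sigma^2/K .$$
The mean of $1-w_p$ over the round is $\epsilon(1-\mu^P)$. The mean of $w_p$ is at least $\frac12(1-\mu^P)$, because $1-\mu^j\ge\frac jP(1-\mu^P)$ for $1\le j\le P$. Therefore
$$\frac1P\sum_p(1-w_p)A_p^2\le\epsilon(1-\mu^P)A_{\max}^2\le\epsilon\Big(\frac4P\sum_pw_pA_p^2+e^2+\frac{\tau\sigma^2}K\Big).$$
Lemma 3 gives $e^2+\tau\sigma^2/K\le B$. Averaging over rounds and using (5), we obtain
$$\mathcal E\le W+\epsilon(4W+B)\le(1/\kappa+5\epsilon)B .$$
Finally, $\lambda\le\frac12$ and $\lambda=\tau P\epsilon\le\epsilon$ imply $1/\kappa\le\frac45+\frac25\lambda\le\frac45+\epsilon$. $\square$

### B.2 Proof of Proposition 1

Take $\eta$ small enough that the published step-size conditions hold and $q:=\eta P(P+1)/2<1$. Suppose a round starts at $y>0$. In (4) we have $\bar m_0=0$, $g_j=\bar x_j$ and $0\le\gamma(1-\mu^i)\le\eta i$. Induction on $p$ gives
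$$(1-q)y\le\bar x_p\le y\qquad(0\le p\le P).$$
By Lemma 1, $\bar x_{r,p}\ge(1-q)^{r+1}$. Since $B=(1-\mu)/(\eta T)$,
$$\frac{\mathcal E}B\ge\frac{\eta P}{1-\mu}\sum_{r=1}^R(1-q)^{2r}\ \xrightarrow{R\to\infty}\ \frac{2(1-q)^2}{(2-q)(1-\mu)(P+1)} .$$
As $\eta\to0$, this tends to $1/((1-\mu)(P+1))$. That limit is at least $\epsilon/2$, and it exceeds $1$ exactly when $P<\mu/(1-\mu)$. $\square$

For a concrete instance, take $P=1$, $\mu=0.9$, $\eta=10^{-3}$ and $R=1000$. The published hypotheses hold and $\bar x_{r,0}=0.999^r$. Then $\mathcal E>0.43$, while the right side of (1) is $0.1$.
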